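# Distributed Multiagent Learning without a Common Minimizer: A Broadcast Level Method that is Nearly Optimal in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The broadcast adaptive subgradient method of Cavalcante, Rogers, Jennings, and Yamada asymptotically minimizes a sum of time-varying convex functions. It requires known optimal values and a point that minimizes the function of every agent at every time. We remove both requirements. Our costs are arbitrary nonnegative convex functions with bounded values and subgradients on a known convex body in $\mathbb R^M$. The agents are labelled, share a clock, and communicate over a random directed network with bounded expected flooding time.

Let $V$ be the smallest worst-case global cost of a fixed point. With probability one, our algorithm reaches exact consensus in finite time and its global cost is asymptotically at most $V$. For fixed $M$, the expected excess over $V$ accumulated in $T$ iterations is $O(T^\alpha\ln^4T)$, where $\alpha=(M-1)/(3(M+1))$. For every $M\ge2$, we prove a lower bound for all algorithms that matches this up to logarithmic factors. We apply the method to acoustic source localization with an unknown noise level.

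**Categories and Subject Descriptors:** G.1.6 [Mathematics of Computing]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Decentralized convex optimization, level methods, consensus, lower bounds

## 1. INTRODUCTION

Agents that learn from streaming data often have to agree on a parameter that keeps the sum of their private, changing costs small. Cavalcante, Rogers, Jennings, and Yamada [1] approached this task by combining Polyak-type steps with broadcast gossip [5]. Their main theorem gives almost sure asymptotic minimization and consensus. It assumes that all local functions, over all agents and all times, have a common minimizer, and that the optimal values are constant and known. The later work on this family of methods that we know [2–4] treats more general links and updates but keeps the common minimizer. Measurement noise can destroy such a point. In that case [1] enlarges the constraint sets at a hand-tuned rate, and leaves an automatic rule for future study.

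Time-invariant problems can be solved without a common minimizer, by subgradient methods [6] or by cutting-plane consensus [7]. Level adjustment for distributed Polyak steps [8] also concerns a fixed objective.

For arbitrary time-varying costs, decentralized online optimization gives regret of order $\sqrt T$ [9]. Regret lets cheap iterations cancel expensive ones, so it does not yield asymptotic minimization. For a single agent, cutting-plane methods bound the accumulated error independently of $T$ [10–13], but these bounds again need a common minimizer.

We ask what can be guaranteed when nothing is assumed about the minimizers. The contributions are as follows.

- We propose the *broadcast level method*. On a known bounded domain, and with labelled agents that share a clock, it brings the global cost down to the best level $V$ that a fixed point can guarantee. Under the hypotheses of [1] on the costs, with a common minimizer in the domain, $V$ is the optimal value (Theorem 1).
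- We determine the accumulated excess over $V$ up to logarithmic factors. In fixed dimension $M\ge2$, with $N\ge2$ agents and a known bound $\tau$ on the expected flooding time, its minimax order is
$$N\tau\,(T/\tau)^{\frac{M-1}{3(M+1)}}$$
(Theorems 1 and 2). To our knowledge, this exponent is new even for a centralized learner.
- We show that no algorithm can dispense with the bounded domain, forget the early costs in the definition of $V$, or always produce convergent estimates (Proposition 1).

The method uses Kelley's cutting-plane model [14], level sets as in [15], and the center-of-gravity rule of Levin and Newman (see [18]). Holding the estimate fixed during blocks of communication is also a known device [9]. Counting spherical caps is classical in convex approximation [17] and in lower bounds for Kelley's method [18]. The new ingredients are the rule that selects the level and the construction showing that this rule is nearly optimal.

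Sect. 2 formulates the problem. Sect. 3 presents the algorithm, its analysis, and the lower bounds. Sect. 4 treats source localization.

## 2. PRELIMINARIES

We use the Euclidean inner product and norm, and write $[a]_+:=\max\{a,0\}$. A *convex body* is a compact convex set with nonempty interior. Grünbaum's theorem [16] states that a halfspace containing the centroid of a convex body $K$ contains at least a fraction $1/e$ of its volume. Consequently, a convex subset of $K$ that misses the centroid has volume at most $(1-1/e)\operatorname{vol}K$.

The agents are $\mathcal N=\{1,\dots,N\}$. Each knows $N$, its own label, the time index, and a convex body $X\subset\mathbb R^M$. At iteration $i=0,1,\dots$, agent $k$ does the following:

1. It commits to an estimate $h_k[i]\in X$.
2. It observes the value and one subgradient $g_k[i]$ at $h_k[i]$ of a convex function $\Theta_k[i]:\mathbb R^M\to[0,\infty)$.
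3. It exchanges messages over a directed graph $(\mathcal N,\mathcal E[i])$ that contains all self-loops. The edge $(j,k)$ means that $k$ hears $j$.

Functions and graphs may be random and may depend on the past. We denote by $\mathcal F_i$ the $\sigma$-field of everything that precedes iteration $i$. The global cost is $\Theta[i]:=\sum_k\Theta_k[i]$.

**ASSUMPTION 1.** *There is a constant $G>0$, which the agents need not know, that bounds the values and the subgradient norms of all $\Theta_k[i]$ on $X$.*

**DEFINITION 1.** *The* attainable level *and the* accumulated excess *of agent $k$ are*
$$V:=\min_{h\in X}\ \sup_{i\ge0}\Theta[i](h),\qquad \mathcal R_k(T):=\sum_{i<T}\big[\Theta[i](h_k[i])-V\big]_+ .\tag{1}$$

If some point of $X$ minimizes every $\Theta_k[i]$, with constant optimal values $\Theta_k^\star$ as in [1], then $V=\sum_k\Theta_k^\star$. If the local functions do not vary with time, $V$ is the minimum of their sum over $X$, wherever their own minimizers lie.

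Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $M$, $X$, and $G$. Throughout,
$$\alpha:=\frac{M-1}{3(M+1)}.$$

## 3. THE LEARNING ALGORITHM

### 3.1 The broadcast level method

Fix an integer $\hat\tau\ge1$, which serves as a guess of the network delay. Divide time into consecutive blocks $t=1,2,\dots$ of lengths $\beta_t:=\hat\tau\lceil\ln^2(t+1)\rceil$. At iteration $i$, agent $k$ creates the *report*
$$\ell_k[i](h):=\Theta_k[i](h_k[i])+\langle g_k[i],h-h_k[i]\rangle,$$
which is an affine minorant of $\Theta_k[i]$. The model for block $t$ and its minimum are
$$F_t:=\max\Big(\{0\}\cup\Big\{\frac1N\sum_k\ell_k[i]\ :\ i\text{ in blocks }1,\dots,t-2\Big\}\Big),\qquad\lambda_t:=\min_XF_t.\tag{2}$$

The estimate will be the centroid of a level set of $F_t$. A level above $V/N$ may cause excess in every block. A level close to $\lambda_t$ has to be raised often, and each change allows new errors. We therefore let the margin depend on how long $\lambda_t$ has stayed near its present value.

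For $\delta\in\{2^j:j\in\mathbb Z\}$, a *$\delta$-cell* is an interval $[m\delta,(m+1)\delta)$ with $m\in\mathbb Z$. The *age* $a_t(\delta)$ is the number of $s\le t$ for which $\lambda_s$ lies in the same $\delta$-cell as $\lambda_t$. Let $\delta_t$ be the largest power of two such that
$$\delta_t\max\{t^{2/3},a_t(\delta_t)\}\le t^\alpha .\tag{3}$$
We say that block $t$ *uses* the $\delta_t$-cell containing $\lambda_t$. Set
$$L_t:=\delta_t\big(\lfloor\lambda_t/\delta_t\rfloor+2\big),\qquad K_t:=\{h\in X:F_t(h)\le L_t\},\qquad x_t:=\text{centroid of }K_t.\tag{4}$$
Since $a_t(\delta)\le t$, we have
$$\frac1{2t}<\delta_t\le t^{\alpha-2/3},\qquad\lambda_t+\delta_t<L_t\le\lambda_t+2\delta_t.\tag{5}$$
Let $y$ minimize $F_t$ over $X$, and put $\theta=\min\{1,\delta_t/G\}$. Because $0\le F_t\le G$ on $X$, convexity gives $(1-\theta)y+\theta X\subset K_t$. Thus $K_t$ is a convex body, and
$$\operatorname{vol}K_t\ge\min\{1,\delta_t/G\}^M\operatorname{vol}X.\tag{6}$$

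**ALGORITHM 1.** *(Broadcast level method) In block $t$, each agent proceeds as follows.*

1. *If at the start of the block it holds all reports of blocks $1,\dots,t-2$, it computes $x_t$ from (2)–(4) and uses this estimate throughout the block. Otherwise it keeps its previous estimate.*
2. *At every iteration it creates and stores its report.*
3. *Whenever it transmits, it sends the reports it holds from those blocks $s\ge1$ for which $t-1=2^rs$ with an integer $r\ge0$. It stores all reports that it receives.*

Step 3 spreads the reports of the preceding block and repeats a few older ones to repair losses. It needs no weights and no acknowledgments.

**DEFINITION 2.** *The* flooding time *$\Gamma[i]$ is the least $n\ge1$ such that, for all $j,k\in\mathcal N$, there are agents $j=k_0,\dots,k_n=k$ with $(k_s,k_{s+1})\in\mathcal E[i+s]$ for $0\le s<n$.*

**ASSUMPTION 2.** *There is an integer $\tau$ such that $E[\Gamma[i]\mid\mathcal F_i]\le\tau$ for all $i$.*

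**EXAMPLE 1.** *($\epsilon$-broadcast consensus matrices)* In [1], estimates are mixed by a random block matrix $P[i]$ whose $(k,j)$ block vanishes unless $(j,k)\in\mathcal E[i]$. Let $J$ be the orthogonal projection of $\mathbb R^{MN}$ onto the vectors with $N$ equal blocks. Each window of $I+1$ iterations contains a deterministic index $i$ at which $P=P[i]$ satisfies
$$PJ=J,\qquad\|E[P^TP]\|_2=1,\qquad\|E[P^T(\mathrm{Id}-J)P]\|_2\le1-\epsilon.$$
We condition these expectations on $\mathcal F_i$. In [1] they are conditioned on the current estimates, which is the same for matrices independent of the past, such as those of broadcast gossip. We claim that Assumption 2 holds with $\tau=\lceil16N^3(I+1)/\epsilon^2\rceil$.

Fix such an index and a nonempty proper subset $A\subset\mathcal N$. Let $\pi$ be the conditional probability that an edge enters $A$ from outside. Let $u$ have one fixed unit vector in each block of $A$ and zeros elsewhere. Put $Z=Pu-u$ and $b^2=E\|Z\|^2$.

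If no edge enters $A$, then $PJ=J$ gives $\langle u,Z\rangle=0$. From $E\|u+Z\|^2\le\|u\|^2$ and the Cauchy–Schwarz inequality,
$$b^2\le-2E\langle u,Z\rangle\le2b\sqrt{\pi|A|}.$$
For $u_\perp=(\mathrm{Id}-J)u$, the third property and the triangle inequality give $\|u_\perp\|\le\sqrt{1-\epsilon}\,\|u_\perp\|+b$. Hence $b\ge\frac\epsilon2\|u_\perp\|\ge\frac\epsilon2\sqrt{|A|/N}$, and so $\pi\ge\epsilon^2/(16N)$.

Apply this to the set of agents not yet reached from a given agent $j$. All agents are reached in expected time at most $16N^2(I+1)/\epsilon^2$. Summing over $j$ proves the claim.

**THEOREM 1.** *(Broadcast level method) Under Assumptions 1 and 2, Algorithm 1 satisfies the following for every $\hat\tau\ge1$ and every agent $k$.*

*(a) (Almost sure asymptotic minimization): With probability one,*
$$\limsup_{i\to\infty}\Theta[i](h_k[i])\le V.$$

*(b) (Accumulated excess): For all $T\ge\hat\tau$,*
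$$E[\mathcal R_k(T)]\le C'N\hat\tau\,(T/\hat\tau)^\alpha\ln^4(2T/\hat\tau),$$
*where $C'$ depends only on $M$, $X$, $G$, and $\max\{1,\tau/\hat\tau\}$.*

*(c) (Consensus in finite time): With probability one, $h_1[i]=\dots=h_N[i]$ for all large $i$. The agents also reach consensus in mean square.*

*(d) (Almost sure convergence): If the set $\{h\in X:\Theta[i](h)=0\text{ for all }i\}$ has an interior point, the estimates converge to a common limit. If the local functions are time-invariant, the distance from $h_k[i]$ to the set of minimizers of their sum over $X$ tends to zero.*

### 3.2 Analysis

We first prove two deterministic lemmas.

**LEMMA 1.** *Let $0<d\le1$. Suppose that points $y_1,\dots,y_n\in X$ and unit vectors $u_1,\dots,u_n$ satisfy $\langle u_s,y_s-y_t\rangle\ge d$ whenever $s<t$. Then $n\le Cd^{-(M+1)/2}$.*

PROOF. Consider the caps
$$\{y:\|y-y_s\|\le1,\ \langle u_s,y-y_s\rangle>1-d\},\qquad s=1,\dots,n.$$
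If $t>s$ and $\|y-y_t\|\le1$, then $\langle u_s,y-y_s\rangle\le1-d$. Hence the caps are disjoint. They all lie within distance one of $X$. Each contains, up to a null set, a cone of height $d$ over an $(M-1)$-dimensional ball of radius $\sqrt d$. Comparing volumes gives the bound. □

**LEMMA 2.** *Let $F_1\le F_2\le\cdots$ be convex $G$-Lipschitz functions on $\mathbb R^M$ with $0\le F_t\le G$ on $X$, and suppose that $\lambda_t:=\min_XF_t\le v$ for all $t$. Define $x_t$ by (3) and (4), and let $e_t:=[F_{t+2}(x_t)-v]_+$. Then $e_t\to0$, and*
$$\sum_{t\le S}e_t\le CS^\alpha\ln^2(2S)\qquad(S\ge1).$$

PROOF. The $F_t$ are increasing, bounded, and equi-Lipschitz, so they converge uniformly on $X$. Also $F_t(x_t)\le L_t\le v+2\delta_t$, and $\delta_t\to0$. Hence $e_t\to0$.

For the sum, it suffices to bound the contribution of the range $S\le t<2S$ by $CS^\alpha\ln(2S)$ and then add over dyadic ranges. We restrict attention to this range. Put
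$$w_t:=F_{t+2}(x_t)-L_t,\qquad\eta_0:=S^{\alpha-1/3}.$$
Call $t$ an *error* if $w_t>0$ and $e_t>0$. Then
$$e_t\le[L_t-v]_++w_t\mathbf 1\{t\text{ is an error}\},\tag{7}$$
and every error satisfies $L_t>v-w_t$.

*Step 1: levels above $v$.* Fix $\delta$. If block $t$ uses the cell $[m\delta,(m+1)\delta)$ and $L_t>v$, then $v/\delta-2<m\le v/\delta$. This leaves two cells. Blocks that use the same cell have distinct ages, and by (3) these ages are at most $(2S)^\alpha/\delta$. Each such block has $L_t-v\le2\delta$. The blocks with $\delta_t=\delta$ therefore contribute at most $4(2S)^\alpha$ to $\sum[L_t-v]_+$. By (5), at most $1+\log_2(4S)$ values of $\delta$ occur. Thus
$$\sum[L_t-v]_+\le CS^\alpha\ln(2S).$$

*Step 2: the blocks with $L_t\ge v-\eta_0$ use at most $30S^{1/3}$ cells.* By maximality, $2\delta_t$ violates (3). There are two cases.

Suppose that $2\delta_tt^{2/3}>t^\alpha$. Then $S^{\alpha-2/3}/4<\delta_t\le S^{\alpha-2/3}$, which leaves two values of $\delta$. For each, the cell index lies in $[(v-\eta_0)/\delta-2,\ v/\delta]$, so it takes at most $\eta_0/\delta+3\le7S^{1/3}$ values. This case gives at most $14S^{1/3}$ cells.

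Suppose instead that $2\delta\,a_t(2\delta)>t^\alpha$, where $\delta=\delta_t$. Then the $2\delta$-cell of $\lambda_t$ contains $\lambda_s$ for more than $S^\alpha/(2\delta)$ indices $s<2S$. There are at most $4\delta S^{1-\alpha}$ such $2\delta$-cells, and each consists of two $\delta$-cells. Summing over the powers of two $\delta\le S^{\alpha-2/3}$ gives at most $16S^{1/3}$ cells.

*Step 3: small errors.* Let an error $t$ and a block $t'\ge t+2$ use the same cell. They have the same level, so
$$K_{t'}\subset K_t\cap\{F_{t+2}\le L_t\}.$$
The set on the right is convex and misses $x_t$. By Grünbaum's theorem, $\operatorname{vol}K_{t'}\le(1-1/e)\operatorname{vol}K_t$. Treating even and odd $t$ separately and using (5) and (6), we find at most $C\ln(2S)$ errors per cell.

An error with $w_t\le\eta_0$ has $L_t>v-\eta_0$. By Step 2, the sum of $w_t$ over these errors is at most
$$\eta_0\cdot30S^{1/3}\cdot C\ln(2S)=30\,CS^\alpha\ln(2S).$$

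*Step 4: large errors.* Fix $\eta=2^r\eta_0$ with an integer $r\ge0$, and consider the errors with $\eta<w_t\le2\eta$. Since $w_t\le G$, we may assume $\eta<G$, which leaves at most $C\ln(2S)$ values of $r$.

Because $\delta_t\le\eta_0$, the levels of these errors lie in $(v-2\eta,v+2\eta]$. Split this interval into eight parts of length $\eta/2$, and split further by the parity of $t$. If $t<t'$ belong to the same one of the sixteen classes, then
$$F_{t+2}(x_{t'})\le F_{t'}(x_{t'})\le L_t+\eta/2<F_{t+2}(x_t)-\eta/2.$$
A subgradient $g$ of $F_{t+2}$ at $x_t$ therefore satisfies $\langle g,x_t-x_{t'}\rangle>\eta/2$, and $\|g\|\le G$. Lemma 1 with $d=\eta/(2G)$ bounds the size of each class by $C\eta^{-(M+1)/2}$. The sum of $w_t$ for this value of $r$ is at most
$$C\eta^{-(M-1)/2}\le C\eta_0^{-(M-1)/2}=CS^\alpha,$$
where we used $\alpha-\frac13=-\frac2{3(M+1)}$.

Inserting Steps 1, 3, and 4 into (7) completes the proof. □

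PROOF OF THEOREM 1. The models (2) are defined whether or not the reports are delivered. Since $F_t\le\sup_i\Theta[i]/N$, they satisfy the hypotheses of Lemma 2 with $v=V/N$ on every sample path.

Call block $t$ *good* if every agent can compute $x_t$ in step 1 of Algorithm 1, and *bad* otherwise. At every iteration $i$ of a good block, all estimates equal $x_t$, and
$$\Theta[i](x_t)=\sum_k\ell_k[i](x_t)\le NF_{t+2}(x_t)\le V+Ne_t.\tag{8}$$

Say that block $t$ *fails* if the flooding time at its first iteration exceeds $\beta_t$. Markov's inequality gives $\mathcal P(\Gamma[i]>2\tau\mid\mathcal F_i)\le1/2$, and this event belongs to $\mathcal F_{i+2\tau}$. Because of the self-loops, a block does not fail if flooding is completed in any window inside it. Hence
$$\mathcal P(t\text{ fails})\le2^{-\lfloor\beta_t/(2\tau)\rfloor}\le C_1t^{-3},$$
where $C_1$ depends only on $\max\{1,\tau/\hat\tau\}$.

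Blocks 1 and 2 are good. Let $t\ge3$ and $s\le t-2$, and take the largest $r$ with $2^rs\le t-2$. The reports of block $s$ are relayed during block $t'=2^rs+1$, and $t/2<t'<t$. So $t$ is good unless a block in this range fails. Thus
$$\mathcal P(t\text{ is bad})\le C_2t^{-2},\tag{9}$$
where $C_2$ depends only on $C_1$. By the Borel–Cantelli lemma, almost surely only finitely many blocks are bad. This proves (c), with the mean square statement following from the boundedness of $X$. Part (a) follows from (8) and $e_t\to0$.

The first $T$ iterations meet at most $S=\lceil T/\hat\tau\rceil$ blocks. An iteration in a bad block has excess at most $NG$. By (8) and (9),
$$E[\mathcal R_k(T)]\le N\beta_S\,E\sum_{t\le S}e_t+NGC_2\sum_{t\ge1}\beta_tt^{-2}.$$
The last series is at most a constant times $\hat\tau$, so Lemma 2 gives (b).

Under the first hypothesis of (d), we have $\lambda_t=0$ and $L_t=2\delta_t\to0$. The set $K_\infty:=\{h\in X:F_t(h)=0\text{ for all }t\}$ has positive volume, and the indicator of $K_t$ converges pointwise to that of $K_\infty$. By dominated convergence, $x_t$ tends to the centroid of $K_\infty$. The second statement of (d) follows from (a) and the compactness of $X$. □

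A message in Algorithm 1 contains many reports. We can reduce it to $M+1$ numbers, one more than in [1], if we replace $V$ by
$$\bar V:=\min_{h\in X}\sum_k\sup_i\Theta_k[i](h)\ \ge\ V.$$
The two levels agree in both special cases described after Definition 1.

**COROLLARY 1.** *(Short messages) Under Assumptions 1 and 2, a variant of Algorithm 1 whose messages consist of $M+1$ numbers satisfies Theorem 1(a), (c), and (d) with $\bar V$ in place of $V$. Its expected accumulated excess over $\bar V$ is $O(T^\alpha\ln^5T)$, with a constant depending on $M,X,G,N,\tau$, and $\hat\tau$.*

PROOF. From block $t$, agent $k$ retains only one report $\ell_{k,t}$, taken at an iteration where its own cost was largest. Let $F_t$ be the maximum of zero and of $\frac1N\sum_k\ell_{k,s}$ over $s\le t-2$. Then $\lambda_t\le\bar V/N$. In a good block,
$$\Theta[i](x_t)\le\sum_k\ell_{k,t}(x_t)\le NF_{t+2}(x_t).$$

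Step 3 of Algorithm 1 now schedules at most $N\lceil\log_2(t+1)\rceil$ reports. Let block $t$ consist of that many slots of length $\beta_t$, and relay one report per slot in a fixed order. The slot identifies the report, so only its $M+1$ coefficients are sent. Block lengths and the bounds on failure probabilities grow by the factor $N\lceil\log_2(t+1)\rceil$. The series in the preceding proof still converge, and the rest of that proof is unchanged. □

**Remark 1.** *(On Theorem 1)*

1. Suppose that a common minimizer lies in $X$ and that the optimal values are constant. Each term $\Theta_k[i](h_k[i])-\Theta_k^\star$ is nonnegative, so by (a) and (c) each tends to zero. This is the conclusion of [1, Theorem 1(b)], obtained without knowing $\Theta_k^\star$. Part (c) strengthens the conclusion of [1, Theorem 1(c)].
2. If the $\Theta_k^\star$ are known and subtracted, part (d) gives convergence when the common minimizers in $X$ have an interior point. This is the counterpart of [1, Theorem 1(d)].
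3. The generality has a price. The method of [1] needs no clock, labels, or bounded domain, and its iterations are very cheap. Ours stores all reports and computes one centroid per block, and its constants may grow exponentially with $M$. We claim no analogue of the monotone approximation property in [1, Theorem 1(a)].

### 3.3 Lower bounds

**THEOREM 2.** *(Optimality of the exponent) Let $M\ge2$ and $N\ge2$, let $\tau\ge1$ be an integer, and let $T\ge C\tau$. There is a deterministic network with $\Gamma[i]\le\tau$ for all $i$ that has the following property. For every algorithm, there are deterministic costs satisfying Assumption 1, with $\bar V=V$, such that*
$$E[\mathcal R_1(T)]\ge cN\tau\left(\frac{T/\tau}{\ln(T/\tau)}\right)^{\alpha}.$$
*The algorithm may be randomized, know $T$, observe whole local functions, and send unlimited messages.*

The proof uses nearly constant costs to draw the estimate into a thin cap, and then reveals a cost that is large on that cap. Each repetition raises $V$. To keep the total rise small, we visit the caps in Morton order (Z-order).

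**LEMMA 3.** *Let $M\ge2$, $q\ge1$, $m=2^q$, $n=m^{M+1}$, and $\Lambda=16M(q+1)n$. There are points $p_1,\dots,p_n\in\mathbb R^M$, affine functions $\phi_1,\dots,\phi_n$, and numbers $\Lambda_1,\dots,\Lambda_n\in[0,\Lambda]$ such that $\|p_s\|\le2M$, $\|\nabla\phi_s\|\le3Mm^2$, $\phi_s(p_s)=0$, and*
$$1\le\phi_s(p_t)\le\Lambda_t-\Lambda_s\qquad(s<t).\tag{10}$$

PROOF. Consider the $n$ lattice points in the cubes
$$\{0,\dots,m-1\}^M+lm(1,\dots,1),\qquad l=0,\dots,m-1.$$
Order the cubes by $l$. Within a cube, order the points recursively, visiting its $2^M$ dyadic subcubes in lexicographic order. If $z$ precedes $z'$, then $z'_j>z_j$ for some $j$. We index all objects by these points, in this order.

Let $a(z):=(z_1-z_M,\dots,z_{M-1}-z_M)$. For $(\xi,\zeta)\in\mathbb R^{M-1}\times\mathbb R$, define
$$p_z:=\Big(\frac{a(z)}m,\ \frac{z_M+\|a(z)\|^2}{m^2}\Big),\qquad\phi_z(\xi,\zeta):=m^2\zeta-2m\langle a(z),\xi\rangle+\|a(z)\|^2-z_M.$$
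The entries of $a(z)$ are less than $m$ in absolute value, and $0\le z_M<m^2$. This gives the two norm bounds. For $w=z'-z$,
$$\phi_z(p_{z'})=w_M+\|a(w)\|^2.\tag{11}$$
In particular, $\phi_z(p_z)=0$.

Let $z$ precede $z'$. If $w_M\ge1$, then (11) is at least one. Otherwise $w_j\ge1$ for some $j<M$, and $(w_j-w_M)^2\ge w_j-w_M\ge1-w_M$. So (11) is again at least one.

For $0\le r\le q$, our points are partitioned into $n2^{-rM}$ dyadic cubes of side $2^r$, each of which is an interval in the order. Let $n_r(z)$ be the number of these cubes that precede the one containing $z$. Put
$$\Lambda_z:=16M\sum_{r=0}^q4^rn_r(z).$$
Since $M\ge2$, we have $\Lambda_z\le\Lambda$.

Let $r\le q$ be the largest scale at which $z$ and $z'$ lie in different cubes. Then $\Lambda_{z'}-\Lambda_z\ge16M4^r$. If $r<q$, all $|w_j|<2^{r+1}$, and (11) is at most $2^{r+1}+16(M-1)4^r\le16M4^r$. If $r=q$, then (11) is at most $m^2+4(M-1)m^2\le16M4^q$. This proves (10). □

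PROOF OF THEOREM 2. Divide time into rounds of $\tau$ iterations. Let the graph be complete at the last iteration of each round, and let it have only self-loops otherwise. Then $\Gamma[i]\le\tau$. This network is also of the kind in Example 1, with $P[i]\in\{J,\mathrm{Id}\}$.

Agent 1 always has the zero function. The other agents share one function, which is fixed during each round. Thus $\bar V=V$, and the estimates of agent 1 in a round do not depend on the function of that round.

Take the objects of Lemma 3, put $\eta=m^{-2}$, and define
$$f_s:=\frac\eta{4\Lambda}\big(\Lambda_s+[\phi_s]_+\big),\qquad\psi_s:=\eta\,[1-\phi_s]_+,\qquad\mu_s:=\frac{\eta\Lambda_s}{4\Lambda}\le\frac\eta4.$$
The functions $f_s$ and $\psi_s$ are nonnegative, convex, $3M$-Lipschitz, and at most one at $p_s$. A fixed homothety places all $p_s$ in $X$, and multiplying the costs by a fixed constant then gives Assumption 1. These changes affect only $c$, so we suppress them. By (10),
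$$f_s(p_t)\le\mu_t\quad(s\le t),\qquad\psi_s(p_t)=0\quad(s<t).\tag{12}$$

Choose the largest $q$ with $2n^2\Lambda\le\lfloor T/\tau\rfloor$. It exists because $T\ge C\tau$. Suppose that, on every deterministic instance,
$$E[\mathcal R_1(T)]<U:=(N-1)\tau(n-1)\eta/8.$$
We construct stages $s=1,\dots,n-1$, each of at most $2n\Lambda$ rounds. All of them fit in the first $T$ iterations.

Given the earlier stages, consider the instance that continues with $2n\Lambda$ rounds of $f_s$ and then with zero functions. By (12), it has $V\le(N-1)\mu_s$. In these rounds, an iteration with $\phi_s(h_1[i])>1/2$ has excess at least $(N-1)\eta/(8\Lambda)$. The expected number of such iterations is therefore less than $\tau n\Lambda$. Hence, in one of these rounds, the expected number of iterations with $\phi_s(h_1[i])\le1/2$ is at least $\tau/2$.

Stage $s$ uses $f_s$ before that round, uses $\psi_s$ in that round, and then ends. The replacement does not change the distribution of the estimates of agent 1 in that round.

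After stage $n-1$, use zero functions. By (12) at $p_n$, the resulting instance has $V\le(N-1)\eta/4$. On the other hand, $\psi_s\ge\eta/2$ wherever $\phi_s\le1/2$. Each stage thus contributes an expected excess of at least $(\tau/2)(N-1)\eta/4$. The total is at least $U$, a contradiction.

Finally, $U\ge cN\tau m^{M-1}$. Since $2n^2\Lambda=32M(q+1)m^{3(M+1)}$, the maximality of $q$ gives $m^{3(M+1)}\ge c(T/\tau)/\ln(T/\tau)$. The bound follows. □

The next result shows that three restrictions in Theorem 1 are unavoidable. Call an algorithm *consistent* if it satisfies Theorem 1(a) on every deterministic instance of the class considered.

**PROPOSITION 1.** *Let $N=1$, and allow randomized algorithms.*

1. *For $X=[-1,1]$ and $G=2$, every consistent algorithm has an instance on which its estimates almost surely do not converge.*
2. *In the same class, no algorithm is consistent if $\sup_i$ is replaced by $\limsup_i$ in (1).*
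3. *For $X=\mathbb R^2$, no algorithm is consistent on the nonnegative convex $1$-Lipschitz costs for which $V$ is finite and attained.*

PROOF. Each instance is built in stages $s=1,2,\dots$ of deterministic length.

1) In stage $s$, repeat the cost $1-4^{-s}(3-|h-(-1)^s|)$. On $X$ it dominates all earlier costs. If the stage lasted forever, consistency would force $h[i]\to(-1)^s$ almost surely. End it at a time when $|h[i]-(-1)^s|<1/2$ with probability at least $1-2^{-s}$. The Borel–Cantelli lemma gives the claim.

2) Repeating $|h-1|$ forever would force $h[i]\to1$, whatever came before. In stage $s$, repeat this cost until $h[i]>1/2$ with probability at least $1-2^{-s}$, and use $|h+1|$ at that iteration. The cost almost surely exceeds $3/2$ infinitely often, whereas $h=0$ always costs one.

3) Write $h=(\xi,\zeta)$. We construct nested intervals $I_s\subset[0,1]$, starting from $I_1=[0,1]$, and the cones $W_s:=\{(\xi,b\xi):\xi\ge0,\ b\in I_s\}$. The two cones over the closed outer thirds of $I_s$ meet only at the origin. So there is $r_s\ge1$ such that every point with $\xi\ge r_s/2$ is at distance at least two from one of them.

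In stage $s$, repeat the cost $1-4^{-s}(1+\min\{1,\xi/r_s\})$. If the stage lasted forever, $V$ would equal $1-2\cdot4^{-s}$, attained on $W_s\cap\{\xi\ge r_s\}$. By consistency, at some iteration the estimate has $\xi\ge r_s/2$ with probability at least $1/2$. For one of the two cones, which we call $W_{s+1}$, the estimate is then at distance at least two with probability at least $1/4$. Use the distance to $W_{s+1}$ as the cost at that iteration, and end the stage.

The complete instance has $V=1$, attained at the origin. With probability at least $1/4$, its cost is at least two infinitely often. □

## 4. COORDINATED ACOUSTIC SOURCE LOCALIZATION

### 4.1 Problem description and existing solutions

A source lies at an unknown point $r^\star$ of a convex field $X\subset\mathbb R^2$. Sensor $k$, located at $r_k$, converts the power it receives into a range estimate $\varrho_k[i]\ge0$. Following [1, 19], its cost is the distance to the corresponding disc:
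$$\Theta_k[i](h)=\big[\|h-r_k\|-\varrho_k[i]\big]_+.\tag{13}$$
Without noise, all discs contain $r^\star$, and the projection methods of [1, 19] apply. With noise, the discs may have no common point, and the theorem of [1] gives no guarantee.

### 4.2 Broadcast level localization

The costs (13) satisfy Assumption 1 whatever the noise. Algorithm 1 applies without any schedule for enlarging the discs, and $\alpha=1/9$.

**COROLLARY 2.** *Let Assumption 2 hold, and apply Algorithm 1 to (13).*

1. *If each sensor keeps a single range estimate, the estimates $h_k[i]$ almost surely approach the set of minimizers over $X$ of the sum of the distances to the discs.*
2. *Suppose that all range errors are at most an unknown $\nu$ in absolute value. Suppose also that all sensors are within distance $\Delta$ of $r^\star$, and that their convex hull contains the disc of radius $\sigma>0$ about $r^\star$. Put $\rho=(N+1)\nu\Delta/\sigma$. Then $\limsup_i\|h_k[i]-r^\star\|\le\rho$ almost surely, and*
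$$E\sum_{i<T}\big[\|h_k[i]-r^\star\|-\rho\big]_+=O(T^{1/9}\ln^4T).$$

PROOF. The first claim is Theorem 1(d). For the second, evaluating the costs at $r^\star$ gives $V\le N\nu$. Let $h\ne r^\star$. The hypothesis on the convex hull provides a sensor $j$ with $\langle r^\star-r_j,h-r^\star\rangle\ge\sigma\|h-r^\star\|$. Projecting $h-r_j$ onto the direction of $r^\star-r_j$ gives
$$\|h-r_j\|\ge\|r^\star-r_j\|+\frac\sigma\Delta\|h-r^\star\|.$$
Hence $\Theta[i](h)\ge\frac\sigma\Delta\|h-r^\star\|-\nu$, and so
$$\|h-r^\star\|-\rho\le\frac\Delta\sigma\big(\Theta[i](h)-V\big).$$
Now apply Theorem 1(a) and (b). □

## 5. CONCLUSIONS

On a known bounded domain, labelled agents with a common clock need neither a common minimizer nor the optimal values. For uniformly bounded Lipschitz convex costs and networks with bounded expected flooding time, they can agree exactly and asymptotically match the worst-case cost of the best fixed point. In fixed dimension $M\ge2$, the accumulated excess has minimax order $T^{(M-1)/(3(M+1))}$, up to logarithmic factors.

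The exact logarithmic factors and the dependence of the constants on $M$ remain open. We also do not know whether the same exponent can be attained with bounded memory.
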